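# Design-based Estimation of the Distribution of Unit-level Treatment Effects under Random Staggered Adoption

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider panel data settings in which $N$ units are randomly divided into $K+1$ cohorts of comparable size that adopt a treatment at different dates, without anticipation. We show that staggering makes it possible to estimate the distribution of the unit-level effects. Outcomes are bounded, but we use no model for the untreated outcomes and allow them to depend arbitrarily on the effects. If each unit's effect is constant over time, the minimax Wasserstein error is of exact order $1/\{\log N\cdot\log(1+K/\log N)\}$ for all $1\le K<N$. Without constancy, the distribution can still be estimated consistently if $K$ and $N$ grow and the average change in a unit's effect between consecutive adoption dates goes to zero. We determine that rate up to an iterated logarithm. Finally, with time-constant unit-level effects and at least two units per cohort, three cohorts are necessary and sufficient for exactly unbiased estimation of the randomization variance of the Difference-In-Differences estimator.

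## 1 Introduction

This paper is about what can be learned, beyond average effects, from a policy that is rolled out at randomly assigned dates. We work in the design-based framework of Athey and Imbens (2018). The potential outcomes of a finite population are fixed and indexed by the adoption date, and the dates are the only source of randomness. Athey and Imbens derive the expectation and the exact variance of the Difference-In-Differences (DID) estimator. As in Neyman (1923), the variance involves the dispersion of the unit-level effects. They treat that term as inestimable and propose a conservative variance estimator. The same obstacle blocks questions of direct interest, such as how unequal the gains from the policy are and how many units it harms.

We show that staggering removes this obstacle when a unit's response does not depend much on when it adopts. With a single adoption date and a control group, a unit's effect is always added to the same untreated outcomes, and the two cannot be separated. With many dates, the same effect is added at different points of the same untreated path. This separates them, even if the path is very irregular and the effect is an arbitrary function of it.

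There are four results. All assume random adoption and no anticipation. All concern the effect $L$ periods after adoption, in a design with $K+1$ dates that are more than $L$ periods apart. For $L=0$ this spacing is no restriction.

1. If each unit's response profile is the same for all adoption dates, the first $K$ moments of the unit-level effects have exactly unbiased estimators. The next moment does not (Theorem 1).
2. Suppose in addition that the effects settle after $L$ periods, outcomes are bounded, and cohorts have comparable size. Then the whole distribution can be estimated, and we find the exact minimax rate for every $N$ and $K$ (Theorem 2). This is the main result.
3. Keeping the last two conditions, both restrictions on the response can be dropped. Consistency then needs only that $K$ and $N$ grow and that the effects change slowly with the adoption date (Theorem 3).
4. If the profiles are the same for all dates and settle after $L$ periods, three cohorts of at least two units give an unbiased estimator of the randomization variance of the DID estimator. Two cohorts do not (Theorem 4).

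For $L=0$, the restrictions on the response in Theorems 2 and 4 are all on the list of assumptions in Athey and Imbens (2018). We never use their assumption that effects are the same across units.

The closest earlier work falls into three groups. The first obtains bounds or tests. This includes Heckman, Smith and Clements (1997) and Fan and Park (2010) for the distribution of effects, and Chen (2026) for quantiles of effects under randomized onset. For the randomization variance, Aronow, Green and Lee (2014), Harshaw, Middleton and Sävje (2021), Roth and Sant'Anna (2023) and Gao, Ge and Qian (2024) give improved bounds, which remain conservative in general. The second group identifies the distribution of unit-level coefficients in panels by deconvolution (Arellano and Bonhomme, 2012; Botosaru and Liu, 2025). Those results allow treatment to be related to the unit-level coefficients, which ours do not. In exchange they require errors that are conditionally independent of the coefficients and have restricted serial dependence. The third group recovers a distribution, or its moments, from linear projections (Rényi, 1952; Heppes, 1956), as in random coefficient regression (Beran and Hall, 1992; Hermann and Holzmann, 2021). The count of moments in Theorem 1 is an instance of that classical principle, with cohorts in the role of projections. To our knowledge its use in rollouts, and Theorems 2–4, are new.

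## 2 Set Up

There are $N$ units and $T$ periods. The design has $K+1\ge2$ adoption dates
$$a_1<a_2<\dots<a_{K+1},\qquad a_j\in\{1,\dots,T,\infty\},$$
where $\infty$ means never adopting. Unit $i$ has fixed potential outcomes $Y_{it}(a)$, for $a$ equal to any of these dates or to $\infty$. We call this array a *population*. We observe the adoption date $A_i$ and the outcomes $Y_{it}=Y_{it}(A_i)$. Cohort $j$ consists of the $N_j\ge1$ units with $A_i=a_j$, so $K<N$. An estimator is a measurable function of the observed data.

Fix a horizon $L\ge0$ and write $t_j=a_j+L$. Throughout we suppose that
$$t_j\le T\quad\text{and}\quad t_j<a_{j+1},\qquad j=1,\dots,K. \tag{2.1}$$
For $L=0$ this holds automatically. For $j\le K$ define the untreated outcome and the unit-level effect at horizon $L$,
$$U_{ij}=Y_{it_j}(\infty),\qquad \tau_{ij}=Y_{it_j}(a_j)-Y_{it_j}(\infty).$$
The main estimand is the distribution $F$ that puts equal mass on the $NK$ effects $\tau_{ij}$. We measure errors by the Wasserstein distance
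$$W(F,G)=\sup\Big\{\int g\,dF-\int g\,dG:\ g\text{ is 1-Lipschitz}\Big\}.$$
For a class $\mathcal P$ of populations, the minimax risk is
$$\mathcal R(\mathcal P)=\inf_{\hat F}\ \sup_{\mathcal P}\ \mathbb E\big[W(\hat F,F)\big],$$
where the expectation is over the adoption dates.

For unit-level variables $X$ and $X'$, let $S(X,X')$ be their population covariance, with divisor $N-1$. Let $s_j(X,X')$ be their sample covariance in cohort $j$, with divisor $N_j-1$. We write $S^2(X)=S(X,X)$ and $s_j^2(X)=s_j(X,X)$.

## 3 Assumptions

We distinguish the assumption on the design, restrictions on the causal effects, and regularity conditions.

### 3.1 The Design Assumption

**Assumption 1 (Random Adoption Date).** All assignments with cohort sizes $N_1,\dots,N_{K+1}$ are equally likely.

This holds by construction in a completely randomized rollout. In an observational study it is a strong assumption, and we do not relax it.

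### 3.2 Exclusion Restrictions

**Assumption 2 (No Anticipation).** $Y_{it}(a)=Y_{it}(\infty)$ whenever $t<a$.

**Assumption 3 (Stable Response).** For each unit there are numbers $\tau_i(0),\tau_i(1),\dots$ such that $Y_{it}(a)-Y_{it}(\infty)=\tau_i(t-a)$ whenever $a\le t$.

This is the event study model with a separate, unrestricted response profile for every unit. Under Assumption 3 we write $\tau_i=\tau_i(L)$. Then $\tau_{ij}=\tau_i$, and $F$ is the distribution of $\tau_1,\dots,\tau_N$.

**Assumption 4 (Limited Dynamics).** $\tau_i(l)=\tau_i(L)$ for all $i$ and all $l\ge L$.

For $L=0$, Assumptions 2–4 say that $Y_{it}(a)=Y_{it}(\infty)+\tau_i\mathbf 1_{a\le t}$. This is what Athey and Imbens (2018) obtain from no anticipation, invariance to history, and constant effects over time (their Assumptions 2, 3 and 5). None of these assumptions restricts the untreated paths, or the relation between a unit's untreated path and its response.

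### 3.3 Auxiliary Assumptions

**Assumption 5 (Bounded Outcomes).** $|Y_{it}(a)|\le1$ for all $i,t,a$.

**Assumption 6 (Comparable Cohorts).** For some $\rho\in(0,1]$, $N_j\ge\rho N/(K+1)$ for all $j$.

Assumption 6 allows cohorts that consist of a single unit. Below, $c$ and $C$ are positive constants that depend at most on $\rho$ and may change from line to line.

## 4 Unit-level Effects: Identification and Inference

All proofs are in the Appendix.

### 4.1 Moments of the Unit-level Effects

A unit in cohort $j\le K$ reveals $U_{i1},\dots,U_{i,j-1}$ and $U_{ij}+\tau_{ij}$. The following identity has the same triangular form.

**Lemma 1 (Telescoping).** *Let $f$ be a polynomial of degree at most $k$, and let $x_1,\dots,x_k$ be real numbers. Define $f_0=f$ and $f_j(u)=f_{j-1}(u)-f_{j-1}(u+x_j)$. Then for every $\tau$,*
$$f(\tau)=\sum_{j=1}^k f_{j-1}(x_j+\tau)+f_k(0).$$

The function $f_{j-1}$ depends only on $x_1,\dots,x_{j-1}$, so each term can be computed in one cohort. Take $k=K$, and let $f_{i,j}$ be the function $f_j$ built from unit $i$'s observed outcomes $x_b=Y_{it_b}$. Define
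$$\hat m(f)=\sum_{j=1}^K\frac1{N_j}\sum_{i:A_i=a_j}f_{i,j-1}(Y_{it_j})+\frac1{N_{K+1}}\sum_{i:A_i=a_{K+1}}f_{i,K}(0). \tag{4.1}$$

**Theorem 1.** *Suppose Assumption 1 holds.*

*(i) Under Assumptions 2 and 3, $\mathbb E[\hat m(f)]=\frac1N\sum_i f(\tau_i)$ for every polynomial $f$ of degree at most $K$. If Assumptions 5 and 6 also hold, its variance is $O(1/N)$ for fixed $K$ and $f$.*

*(ii) Let $f$ be continuous and not a polynomial of degree at most $K$. Then no estimator is unbiased for $\frac1N\sum_if(\tau_i)$ in all populations that satisfy Assumptions 2–4.*

**Example.** Let $T=4$ and $L=0$, with adoption dates $2,3,4$. The estimator of $\frac1N\sum_i\tau_i^2$ is
$$\frac1{N_1}\sum_{i:A_i=2}Y_{i2}^2-\frac1{N_2}\sum_{i:A_i=3}\big(Y_{i2}^2+2Y_{i2}Y_{i3}\big)+\frac2{N_3}\sum_{i:A_i=4}Y_{i2}Y_{i3}.$$
The term that is normally out of reach is the product $Y_{i2}(\infty)\tau_i$. Units adopting in period 3 supply it, because they reveal $Y_{i2}(\infty)$ together with $Y_{i3}(\infty)+\tau_i$. □

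**Comment 1.** The proof of part (i) applies unchanged to polynomials in the vector $(\tau_i(0),\dots,\tau_i(L))$, with coefficients that may depend on the unit's outcomes before $a_1$. Also, each term in Lemma 1 involves the effect at only one adoption date. So if the potential outcomes are viewed as random, it is enough that $(U_{i1},\dots,U_{iK},\tau_{ij})$ has the same distribution for every $j$. □

### 4.2 The Distribution of the Unit-level Effects

Recovering $F$ requires moments of high order, and for those (4.1) is very noisy. Under Assumption 4 we can do better by also using outcomes long after adoption.

Let $K\ge3$. For an integer $M\ge1$ define
$$\kappa(\vartheta)=\frac1H\sum_{m=1}^M\Big(1-\frac m{M+1}\Big)\frac{e^{\mathrm im\vartheta}}m,$$
where $\mathrm i$ is the imaginary unit and $H$ is such that $\kappa(0)=1$. For a unit in cohort $j\in\{2,\dots,K\}$, compute the complex-valued contrast
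$$Z_i=\sum_{b=2}^K\kappa\Big(\frac{2\pi(j-b)}{K-1}\Big)\big(Y_{it_b}-Y_{it_{b-1}}\big).$$
Let $Z_i(j)$ be the value that $Z_i$ takes if $A_i=a_j$.

**Lemma 2 (Rotation).** *Suppose Assumptions 2–4 hold.*

*(i) If $f$ is a polynomial of degree at most $k$ and $kM<K-1$, then for every unit*
$$\frac1{K-1}\sum_{j=2}^Kf\big(Z_i(j)\big)=f(\tau_i).$$

*(ii) Under Assumption 5, $|\operatorname{Re}Z_i(j)|\le28$ and $|\operatorname{Im}Z_i(j)|\le51/(1+\log M)$.*

For $M=1$ we have $Z_i(j)=\tau_i+c_ie^{2\pi\mathrm ij/(K-1)}$, where $c_i$ depends on the untreated path but not on $j$. The random adoption date rotates the error around the true effect, and the error drops out of every polynomial of low enough degree. A larger $M$ keeps $Z_i$ closer to the real line, which reduces the variance. Removing bias with complex noise is an idea of Stefanski (1989). Here the design supplies the noise.

Let $\mathcal T_r$ be the Chebyshev polynomial of degree $r$, and set
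$$\Lambda=\log N\cdot\log\Big(1+\frac K{\log N}\Big),\qquad k=\lfloor\Lambda/8\rfloor .$$
If $k=0$, let $\hat F$ be the point mass at zero. Otherwise $K\ge\Lambda\ge8$. In that case set $M=\lfloor(K-2)/k\rfloor$ and
$$\hat m_r=\frac1{K-1}\sum_{j=2}^K\frac1{N_j}\sum_{i:A_i=a_j}\operatorname{Re}\mathcal T_r(Z_i/120),\qquad r=1,\dots,k.$$
Let $\hat F$ minimize $\sum_{r=1}^k|\int\mathcal T_r(u/120)\,dG(u)-\hat m_r|$ over distributions $G$ on $[-2,2]$. This last step is moment matching as in Kong and Valiant (2017). The numerical constants are chosen to keep the proof short.

**Theorem 2.** *Suppose Assumptions 1 and 6 hold, and let $\mathcal P$ be the class of populations that satisfy Assumptions 2–5. Then for all $1\le K<N$,*
$$\frac{c}{\log N\cdot\log(1+K/\log N)}\ \le\ \mathcal R(\mathcal P)\ \le\ \frac{C}{\log N\cdot\log(1+K/\log N)},$$
*and $\hat F$ attains the upper bound.*

**Comment 2.** When $K\le\log N$ the risk is of order $1/K$. The number of adoption dates is then the binding constraint, and more units do not improve the order. Beyond that point further dates help only logarithmically. When $K$ is a power of $N$ the risk is of order $1/(\log N)^2$. The rate is slow, as is usual in deconvolution, but the lower bound shows that no procedure improves on it under these assumptions. Moments of fixed order are estimated at the parametric rate. □

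**Comment 3.** Let $g_\eta(u)=\min\{1,\max\{0,-u/\eta\}\}$. Then $\int g_\eta\,d\hat F$ differs from the share of units with $\tau_i<0$ by at most $W(\hat F,F)/\eta$ plus the share with $-\eta<\tau_i<0$. So the share of units harmed can be estimated consistently as $K,N\to\infty$, provided effects do not pile up just below zero. □

### 4.3 Effects that Vary with the Adoption Date

We now drop Assumptions 3 and 4. Let $\mathcal P_\delta$ be the class of populations that satisfy Assumptions 2 and 5 and whose *drift* is at most $\delta$:
$$\frac1{NK}\sum_{i=1}^N\sum_{j=1}^{K-1}|\tau_{i,j+1}-\tau_{ij}|\le\delta.$$
This limits how much a unit's effect changes, on average, when its adoption is postponed by one step. The effect can still change a great deal over the whole rollout, and effects at other horizons need only be bounded.

**Theorem 3.** *Suppose Assumptions 1 and 6 hold. Let $\delta\ge0$, and suppose $\varepsilon=\max\{\delta,1/N\}\le1/16$. Then*
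$$c\left(\frac1K+\frac1{\log(1/\varepsilon)}\right)\le\mathcal R(\mathcal P_\delta)\le C\left(\frac1K+\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}\right).$$
*For $\delta=0$ the lower bound continues to hold if Assumption 3 is imposed.*

**Comment 4.** Within this range, uniformly consistent estimation is possible if and only if $K\to\infty$, $N\to\infty$ and $\delta\to0$. The estimator applies (4.1) to moving windows of cohorts, and its tuning uses the bound $\delta$. We have not closed the gap of $\log\log(1/\varepsilon)$ between the two bounds. The last sentence of the theorem shows that Assumption 4 cannot be dropped from Theorem 2. □

### 4.4 The Randomization Variance of Difference-In-Differences Estimators

Let $\overline Y_{t,j}$ be the average outcome of cohort $j$ in period $t$. Consider
$$\hat\theta=\sum_{t,j}\gamma_{t,j}\overline Y_{t,j},\qquad\text{with non-random weights such that }\sum_j\gamma_{t,j}=0\text{ for all }t.$$
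The two-way fixed effects DID estimator has this form (Athey and Imbens, 2018, Lemma 5). Write
$$q_i(j)=\sum_t\gamma_{t,j}Y_{it}(a_j),\qquad\theta_i=\sum_jq_i(j),\qquad\theta=\frac1N\sum_i\theta_i.$$
Under Assumption 1, $\hat\theta$ is unbiased for $\theta$, with variance
$$\mathbb V=\sum_j\frac{S^2(q(j))}{N_j}-\frac{S^2(\theta_\cdot)}N.$$
The estimator of Athey and Imbens omits the second term.

Under Assumptions 2–4, $\theta_i=\sum_{l=0}^L\lambda_l\tau_i(l)$, where $\lambda_l$ is the sum of the $\gamma_{t,j}$ with $a_j\le t$ and $\min\{t-a_j,L\}=l$. For the DID estimator $\sum_l\lambda_l=1$. When $K\ge2$, define the observed variables $R_{ib}=\sum_{l=0}^L\lambda_lY_{i,a_b+l}$ for $b=1,2$, and
$$\hat S^2=s_1^2(R_1)-s_2^2(R_1)-2s_2(R_1,R_2)+2s_3(R_1,R_2),\qquad\hat{\mathbb V}=\sum_j\frac{s_j^2(q(j))}{N_j}-\frac{\hat S^2}N.$$

**Theorem 4.** *Suppose Assumptions 1–4 hold and $N_j\ge2$ for all $j$.*

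*(i) If $K\ge2$, then $\mathbb E[\hat{\mathbb V}]=\mathbb V$.*

*(ii) Let $K\ge2$ and $N\to\infty$, with $T$, $L$ and the dates fixed and the weights bounded. Suppose Assumptions 5 and 6 hold with fixed $\rho$, and $\liminf N\mathbb V>0$. Then $(\hat\theta-\theta)/\hat{\mathbb V}^{1/2}$ converges in distribution to $\mathcal N(0,1)$.*

*(iii) If $K=1$ and $\sum_l\lambda_l\ne0$, no estimator is unbiased for $\mathbb V$ in all populations that satisfy Assumptions 2–4.*

**Comment 5.** Adding a constant to $Y_{it}(a)$ that depends on $(t,a)$ but not on $i$ changes neither $\mathbb V$ nor $\hat{\mathbb V}$. Part (i) therefore needs Assumptions 3 and 4 only up to such constants, which leaves the average effects unrestricted. In small samples $\hat{\mathbb V}$ can be negative. □

**Example (ctd).** Let the three cohorts have equal size, and let $Y_{it}(a)=\alpha_i+\beta_t+\tau_i\mathbf 1_{a\le t}$. The DID estimator weights the three cohort averages of $\tau_i$ by $0.3$, $0.4$ and $0.3$. Its variance is $0.02\,S^2(\tau)/N$. The conservative estimator has expectation $1.02\,S^2(\tau)/N$, which is 51 times too large. The estimator $\hat{\mathbb V}$ is unbiased here, and remains so for arbitrary untreated outcomes. □

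## 5 Conclusion

Randomized rollouts contain information about unit-level effects that a comparison of one treated group with one control group does not. Suppose there is no anticipation and responses are stable across suitably spaced adoption dates. Then each additional cohort delivers one more moment of the effects. If the effects also settle, the second moment makes design-based variance estimation exact rather than conservative. With bounded outcomes and comparable cohorts, the whole distribution can then be estimated at the rate in Theorem 2, and no faster. Two questions remain open: the exact rate in Theorem 3, and how much of this survives when adoption dates are not random.

## Appendix

We begin with three preliminary results.

**Lemma A.1.** *Suppose Assumption 1 holds. For fixed real numbers $q_i(j)$, let $\hat q=\sum_jN_j^{-1}\sum_{i:A_i=a_j}q_i(j)$. Then*
$$\mathbb E[\hat q]=\frac1N\sum_i\sum_jq_i(j),\qquad\operatorname{Var}(\hat q)=\sum_j\frac{S^2(q(j))}{N_j}-\frac1NS^2\Big(\sum_jq(j)\Big).$$
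*If $|q_i(j)|\le b_j$ for all $i$, then $\operatorname{Var}(\hat q)\le2\sum_jb_j^2/N_j$.*

**Proof.** This is Theorem 2 of Athey and Imbens (2018), rearranged. Each cohort is a simple random sample. The mean in cohort $j$ has variance $(1/N_j-1/N)S^2(q(j))$, and the means in cohorts $j\neq j'$ have covariance $-S(q(j),q(j'))/N$. Summing gives the formula. Finally, $S^2(q(j))\le b_j^2N/(N-1)\le2b_j^2$. □

**Lemma A.2.** *Let $F$ be a distribution on $[-2,2]$, let $R\ge2$, and put $m_r=\int\mathcal T_r(u/R)\,dF$. Let $\hat F$ minimize $\sum_{r=1}^k|\int\mathcal T_r(u/R)\,dG-\hat m_r|$ over distributions $G$ on $[-2,2]$. Then*
$$W(\hat F,F)\le CR\Big(\frac1k+\sum_{r=1}^k|\hat m_r-m_r|\Big).$$

**Proof.** Let $g$ be 1-Lipschitz with $g(0)=0$. By Jackson's theorem (DeVore and Lorentz, 1993, Chapter 7), there is a polynomial of degree at most $k$ within $CR/k$ of $g$ on $[-R,R]$. It is bounded there by $CR$, so its coefficients in the basis $\mathcal T_r(u/R)$ are bounded by $CR$. Because $F$ is feasible in the minimization, $\sum_r|\int\mathcal T_r(u/R)\,d(\hat F-F)|\le2\sum_r|\hat m_r-m_r|$. Combining these bounds gives the result. □

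The next lemma is Le Cam's method of two priors.

**Lemma A.3.** *Consider two priors on a class $\mathcal P$, with expectations $\mathbb E_+$ and $\mathbb E_-$. Suppose the distributions they induce on the observed data are within $\eta$ in total variation. Let $h>0$, let $\varphi(s)$ be $\cos\pi s$ or $\sin\pi s$, and put*
$$\Delta=\mathbb E_+\int\varphi(u/h)\,dF-\mathbb E_-\int\varphi(u/h)\,dF.$$
*Then $\mathcal R(\mathcal P)\ge h(\Delta-2\eta)/(2\pi)$.*

**Proof.** The function $g(u)=(h/\pi)\varphi(u/h)$ is 1-Lipschitz and bounded by $h/\pi$. For any estimator,
$$\mathbb E_+W(\hat F,F)+\mathbb E_-W(\hat F,F)\ge\mathbb E_+\int g\,d(F-\hat F)-\mathbb E_-\int g\,d(F-\hat F)\ge\frac h\pi(\Delta-2\eta).\qquad\square$$

**A construction of indistinguishable priors.** For $\xi\in\mathbb R^n$ write $\sigma_j=\xi_1+\dots+\xi_j$, and let $\xi_{-j}$ be $\xi$ without its $j$th coordinate. Call a random vector $\xi$ *balanced* if
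$$\mathbb E\big[e^{\mathrm i\pi\xi_j}\mid\xi_{-j}\big]=0\quad\text{for every }j.$$
A vector of independent Bernoulli$(1/2)$ variables is balanced. Concatenating independent balanced vectors preserves the property, and so does dropping coordinates.

Let $\xi\in\mathbb R^{K+1}$ be balanced with law $P$, and fix $h>0$ and $u\in\mathbb R$. Define a unit by
$$\tau=u+h\sigma_{K+1},\qquad Y_t(\infty)=-h\sum_{b:a_b\le t}\xi_b,\qquad Y_t(a)=Y_t(\infty)+\tau\mathbf 1_{a\le t}. \tag{A.1}$$
This unit satisfies Assumptions 2–4. If it adopts at $a_j$, its outcome is $-h\sum_{b:a_b\le t}\xi_b$ for $t<a_j$, and $u+h\sum_{b:a_b>t}\xi_b$ for $t\ge a_j$. Neither expression involves $\xi_j$.

For either choice of $\varphi$, balance gives $\mathbb E[\varphi(\sigma_{K+1})\mid\xi_{-j}]=0$. Hence
$$dP_\pm=\{1\pm\varphi(\sigma_{K+1})\}\,dP$$
are probability measures, and for each $j$ they give $\xi_{-j}$ the same law. Therefore *drawing $N$ units independently from $P_+$ or from $P_-$ gives the same distribution of the observed data.*

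**Proof of Lemma 1.** By definition, $f_{j-1}(\tau)-f_j(\tau)=f_{j-1}(x_j+\tau)$. Sum this over $j$. Each step lowers the degree by at least one, so $f_k$ is constant and $f_k(\tau)=f_k(0)$. □

**Proof of Theorem 1.** For part (i), consider a unit in cohort $j$. By (2.1) and Assumption 2, $Y_{it_b}=U_{ib}$ for $b<j$. If $j\le K$, Assumption 3 gives $Y_{it_j}=U_{ij}+\tau_i$. So (4.1) has the form in Lemma A.1, where $q_i(1),\dots,q_i(K+1)$ are the terms of Lemma 1 with $x_b=U_{ib}$. These sum to $f(\tau_i)$. Both claims now follow from Lemma A.1.

For part (ii), use (A.1) with Bernoulli $\xi$ and $\varphi(s)=\cos\pi s$. An unbiased estimator has the same expectation under both priors. Hence for all $u$ and all $h>0$,
$$0=\mathbb E_+f(\tau)-\mathbb E_-f(\tau)=2^{-K}\sum_{s=0}^{K+1}(-1)^s\binom{K+1}sf(u+hs).$$
The convolution of $f$ with any smooth, compactly supported kernel satisfies the same equation. Dividing by $h^{K+1}$ and letting $h\to0$ shows that each such convolution is a polynomial of degree at most $K$. The function $f$ is a locally uniform limit of such convolutions, so it is one too. □

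**Proof of Lemma 2.** Put $n=K-1$. For a unit in cohort $j$, Assumptions 2–4 and (2.1) give $Y_{it_b}=U_{ib}+\tau_i\mathbf 1_{b\ge j}$. The increments are therefore $U_{ib}-U_{i,b-1}+\tau_i\mathbf 1_{b=j}$. Since $\kappa(0)=1$,
$$Z_i(j)=\tau_i+\sum_{m=1}^Mc_{im}e^{2\pi\mathrm imj/n},$$
with coefficients $c_{im}$ that do not depend on $j$. So $f(Z_i(j))-f(\tau_i)$ is a linear combination of the terms $e^{2\pi\mathrm isj/n}$ with $1\le s\le kM<n$. Each of these sums to zero over $n$ consecutive values of $j$. This proves (i).

For (ii), note first that
$$H=\sum_{m=2}^{M+1}\frac1m\ge\frac12\sum_{m=1}^M\frac1m\ge\frac{1+\log M}4.$$
For a smooth real function $g$ of period $2\pi$, summation by parts and Assumption 5 give
$$\Big|\sum_{b=2}^Kg\Big(\frac{2\pi(j-b)}n\Big)(Y_{it_b}-Y_{it_{b-1}})\Big|\le2\sup|g|+\int_{-\pi}^\pi|g'|.$$

Take $g=\operatorname{Im}\kappa$. Then $g'=(\Phi-1)/(2H)$, where $\Phi$ is the Fejér kernel, which is non-negative and integrates to $2\pi$. So $\int|g'|\le2\pi/H$. Because $g$ is odd, $\sup|g|\le\pi/H$. Thus $|\operatorname{Im}Z_i(j)|\le4\pi/H\le51/(1+\log M)$.

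Now take $g=\operatorname{Re}\kappa$, so that $\sup|g|\le1$. The partial sums of $\sin m\vartheta$ are bounded by $\pi/|\vartheta|$ for $|\vartheta|\le\pi$, and the weights $1-m/(M+1)$ decrease. Hence $H|g'(\vartheta)|\le\min\{M,\pi/|\vartheta|\}$. This gives $\int|g'|\le2\pi(1+\log M)/H\le8\pi$, and $|\operatorname{Re}Z_i(j)|\le2+8\pi\le28$. □

The lower bound in Theorem 2 needs a balanced vector with small partial sums. For Bernoulli variables, even after centering, these are of order $\sqrt n$. The next lemma achieves a logarithmic scale. The dyadic covariance matrix in its proof is borrowed from the tree mechanism of Dwork, Naor, Pitassi and Rothblum (2010).

**Lemma A.4.** *Let $n=2^{q-1}$ for an integer $q\ge4$. There is a balanced random vector in $\mathbb R^n$ with*
$$\mathbb E\exp\Big(\frac1{4q}\max_{j\le n}|\sigma_j|\Big)\le e^{2q}.$$

**Proof.** We construct a law with small partial sums, show that it is almost balanced, and then correct it.

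*Step 1: a law with small partial sums.* Each index in $\{1,\dots,n\}$ lies in exactly $q$ dyadic intervals $I$, counting singletons. Each set $\{1,\dots,j\}$ is a disjoint union of at most $q$ of them. Put
$$\Sigma=(4q)^{-2}\sum_I\mathbf 1_I\mathbf 1_I^\top.$$
If $v=\sum_Ic_I\mathbf 1_I$, then $v^\top\Sigma^{-1}v\le16q^2\sum_Ic_I^2$. In particular,
$$\mathbf 1_{\{1,\dots,j\}}^\top\Sigma^{-1}\mathbf 1_{\{1,\dots,j\}}\le16q^3,\qquad v^\top\Sigma^{-1}v\le16q^2\|v\|_2^2. \tag{A.2}$$
Let $p$ be the density of $\mathcal N(0,\Sigma)$. Each coordinate has variance $1/(16q)$, so $p$ puts mass at most $2ne^{-2q}\le1/2$ outside $[-\frac12,\frac12]^n$.

Define the entire function $\chi(z)=\exp\{-e^{-4q}\cosh(4qz)\}$. It has three properties:

- $|\chi(z)|\le1$ if $|\operatorname{Im}z|\le1/(4q)$, because $\cosh(4qz)$ then has positive real part;
- $\chi(z)\ge\exp(-e^{-2q})$ for real $z$ with $|z|\le1/2$;
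- $\chi(z)\le\exp(-e^{2q}/2)\le e^{-2n^2}$ for real $z$ with $|z|\ge3/2$.

Let $\Psi(\omega)=p(\omega)^{1/2}\prod_j\chi(\omega_j)$. Then $1\ge\|\Psi\|_2^2\ge\frac12\exp(-2ne^{-2q})\ge\frac14$. Let
$$\psi(\xi)=(2\pi)^{-n/2}\int e^{\mathrm i\omega^\top\xi}\,\Psi(\omega)\,d\omega,$$
and let $P$ have density $|\psi|^2/\|\Psi\|_2^2$.

Take $y\in\mathbb R^n$ with $\|y\|_\infty\le1/(4q)$. The function $\Psi$ is entire, with Gaussian decay in this tube. Shifting the contour shows that $e^{y^\top\xi}\psi(\xi)$ is the transform of $\Psi(\cdot+\mathrm iy)$. Also $|\Psi(\omega+\mathrm iy)|^2\le p(\omega)\exp(y^\top\Sigma^{-1}y/2)$. By Plancherel's theorem,
$$\mathbb E_P\,e^{2y^\top\xi}\le4\exp(y^\top\Sigma^{-1}y/2).$$
Sum this over the $2n$ vectors $y=\pm\mathbf 1_{\{1,\dots,j\}}/(4q)$, and separately over the $2^n$ vectors with entries $\pm1/(4q)$. With (A.2) we obtain
$$\mathbb E_P\,e^{\max_j|\sigma_j|/(2q)}\le8ne^{q/2},\qquad\mathbb E_P\,e^{\|\xi\|_1/(2q)}\le4\cdot2^ne^{n/2}\le4^{n+1}. \tag{A.3}$$

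*Step 2: approximate balance.* Fix $j$. Let $\psi_1$ be the transform of $\Psi\mathbf 1_{|\omega_j|\le3/2}$. Then $\|\psi_1\|_2\le1$ and $\|\psi-\psi_1\|_2\le e^{-2n^2}$, so $|\psi|^2$ and $|\psi_1|^2$ differ by at most $2e^{-2n^2}$ in $L^1$.

As functions of $\xi_j$, $\psi_1$ and $e^{\mathrm i\pi\xi_j}\psi_1$ have disjoint spectra, because $\pi>3$. Hence $\int e^{\mathrm i\pi\xi_j}|\psi_1|^2\,d\xi_j=0$ for almost every $\xi_{-j}$. Writing $e_j=\mathbb E_P[e^{\mathrm i\pi\xi_j}\mid\xi_{-j}]$, we conclude that
$$\mathbb E_P|e_j|\le8e^{-2n^2}. \tag{A.4}$$

*Step 3: exact balance.* For a real signed measure $\mu$ on $\mathbb R^n$, put $\|\mu\|=\int e^{\|\xi\|_1/(4q)}\,d|\mu|$. Let $\mu_j^c$ and $\mu_j^s$ be the marginals on $\xi_{-j}$ of the measures $\cos(\pi\xi_j)\mu$ and $\sin(\pi\xi_j)\mu$. Define
$$D_j\mu=\delta_0\otimes\mu_j^c+\delta_{1/2}\otimes\mu_j^s,$$
with the point masses placed in coordinate $j$. The operators $D_j$ commute, $D_j^2=D_j$, and $\|D_j\mu\|\le3\|\mu\|$. A probability measure is balanced exactly when every $D_j$ annihilates it.

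By the Cauchy–Schwarz inequality, $|e_j|\le1$, (A.3) and (A.4),
$$\|D_jP\|\le3\,\mathbb E_P\big[e^{\|\xi\|_1/(4q)}|e_j|\big]\le17\cdot2^ne^{-n^2}.$$
Put
$$\nu=\prod_{j=1}^n(\mathrm{Id}-D_j)P-P=-\sum_{j=1}^n\Big\{\prod_{b<j}(\mathrm{Id}-D_b)\Big\}D_jP.$$
Every $D_j$ annihilates $P+\nu$, and $\|\nu\|\le17n\,8^ne^{-n^2}$.

It remains to restore positivity. Let $\Gamma$ be counting measure on $\{0,1\}^n$. Every $D_j$ annihilates the convolution $|\nu|*\Gamma$, because $e^{\mathrm i\pi x}+e^{\mathrm i\pi(x+1)}=0$. Moreover $|\nu|*\Gamma\ge|\nu|$ and $\||\nu|*\Gamma\|\le3^n\|\nu\|$. So
$$Q=P+\nu+|\nu|*\Gamma$$
satisfies $Q\ge P$ and is annihilated by every $D_j$. Since $n\ge8$, we have $\|Q-P\|\le34n\,24^ne^{-n^2}\le1$. Using $\max_j|\sigma_j|\le\|\xi\|_1$ and (A.3),
$$\int e^{\max_j|\sigma_j|/(4q)}\,dQ\le8ne^{q/2}+1\le e^{2q}.$$
The total mass of $Q$ is at least one. Dividing by it gives the required law. □

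**Proof of Theorem 2.** Write $\ell=\log N$ and $x=K/\ell$, so that $\Lambda=\ell\log(1+x)\le K$.

*Upper bound.* If $k=0$, then $W(\hat F,F)\le2\le16/\Lambda$. Suppose $k\ge1$, so that $K\ge8$ and $k\ge\Lambda/16$. Because $kM\le K-2$, Lemma 2(i) and Lemma A.1 show that $\hat m_r$ is unbiased for $m_r=\int\mathcal T_r(u/120)\,dF$.

We have $(K-2)/k\ge6K/\Lambda\ge6$. Hence
$$M\ge\frac K\Lambda=\frac x{\log(1+x)}\ge\sqrt{1+x},\qquad\text{and so}\qquad\frac k{1+\log M}\le\frac\ell4.$$
On the disc $|w|\le1/2$, the function $\arccos w$ is analytic, is real for real $w$, and has derivative at most 2 in modulus. So $|\mathcal T_r(w)|=|\cos(r\arccos w)|\le e^{2r|\operatorname{Im}w|}$ on that disc. By Lemma 2(ii), $Z_i/120$ lies in the disc, and for $r\le k$
$$|\mathcal T_r(Z_i/120)|\le e^{k/(1+\log M)}\le N^{1/4}.$$
Lemma A.1 and Assumption 6 now give
$$\operatorname{Var}(\hat m_r)\le\frac{2(K+1)}{(K-1)\rho\sqrt N}\le\frac4{\rho\sqrt N}.$$
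By Lemma A.2 the risk is at most $C(1/k+kN^{-1/4})$. Since $K<N$, we have $\Lambda\le C\ell^2$, so the risk is at most $C/\Lambda$.

*Lower bound.* Suppose that a balanced $\xi\in\mathbb R^{K+1}$ and a number $h>0$ satisfy
$$P\Big(\max_j|\sigma_j|>\frac1{2h}\Big)\le\frac1{40N}. \tag{A.5}$$
Use (A.1) with $u=0$. Since $\cos^2+\sin^2=1$, we can choose $\varphi$ so that $\mathbb E_P\,\varphi(\sigma_{K+1})^2\ge1/2$. Then $\mathbb E_+\varphi(\tau/h)-\mathbb E_-\varphi(\tau/h)\ge1$.

A unit with $\max_j|\sigma_j|\le1/(2h)$ satisfies Assumption 5. Replace every other unit by one whose potential outcomes are all zero. Under $P_\pm$, each unit is replaced with probability at most $1/(20N)$. The resulting priors are supported on $\mathcal P$. In the notation of Lemma A.3 they have $\eta\le0.1$ and $\Delta\ge0.8$. Hence $\mathcal R(\mathcal P)\ge h/11$. It remains to establish (A.5) with $h\ge c/\Lambda$.

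If $x\le3$, take Bernoulli variables and $h=1/(2K+2)$. In this range $\Lambda\ge cK$, so $h\ge c/\Lambda$.

If $x>3$, choose $n=2^{q-1}$ with $x^2\le n<2x^2$. Concatenate $B=\lceil(K+1)/n\rceil$ independent copies of the vector in Lemma A.4, and keep the first $K+1$ coordinates. The largest absolute partial sum is at most the sum of the $B$ blockwise maxima, so
$$\mathbb E\,e^{\max_j|\sigma_j|/(4q)}\le e^{2qB}.$$
By Markov's inequality, (A.5) holds with $1/h=8q\{2qB+\log(40N)\}$. Now $q\le C\log(1+x)$, which implies $q\le Cx$ and, because $K<N$, also $q\le C\ell$. Since $B\le1+2\ell/x$, we get $qB\le C\ell$. Thus $1/h\le Cq\ell\le C\Lambda$. □

**Proof of Theorem 3.** *Upper bound.* Let $1\le k\le(K+1)/2$, and put $G=K-k+1\ge(K+1)/2$. Let $f(u)=\mathcal T_r(u/2)$ with $r\le k$. For $s=1,\dots,G$, form the estimator (4.1) with $k$ in place of $K$, using cohorts $s,\dots,s+k$ and periods $t_s,\dots,t_{s+k-1}$. Let $\hat m_r$ be the average of these $G$ estimators.

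In Lemma 1,
$$f_j(u)=\sum_{J\subseteq\{1,\dots,j\}}(-1)^{|J|}f\Big(u+\sum_{b\in J}x_b\Big).$$
On $[-k-3,k+3]$, both $|f|$ and $|f'|$ are at most $k^2(k+3)^k$. So if all $|x_b|\le1$, the functions $f_0,\dots,f_k$ and their derivatives are bounded on $[-3,3]$ by $\beta=(32k)^k$.

Let $d_j=\frac1N\sum_i|\tau_{i,j+1}-\tau_{ij}|$, so that $\sum_jd_j\le K\delta$. Let $F_j$ be the distribution of $\tau_{1j},\dots,\tau_{Nj}$. By Lemma A.1, the estimator for window $s$ has expectation
$$\frac1N\sum_i\Big\{\sum_{j=1}^kf_{j-1}(U_{i,s+j-1}+\tau_{i,s+j-1})+f_k(0)\Big\},$$
where the $f_j$ for unit $i$ are built from $x_b=U_{i,s+b-1}$. Replacing every $\tau_{i,s+j-1}$ by $\tau_{is}$ turns this into $\int f\,dF_s$, by Lemma 1. The replacement changes it by at most $k\beta\sum_{j=s}^{s+k-2}d_j$. The average of these errors over $s$ is at most $k^2\beta K\delta/G\le2k^2\beta\delta$.

Any two of the $F_j$ are within $K\delta$ of each other in $W$, so $W(F,G^{-1}\sum_{s\le G}F_s)\le k\delta$. The bias of $\hat m_r$ for $\int f\,dF$ is therefore at most $3k^2\beta\delta$. Each cohort enters at most $k+1$ windows. Lemma A.1 with $b_j=(k+1)\beta/G$ gives $\operatorname{Var}(\hat m_r)\le8(k+1)^2\beta^2/(\rho N)$.

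By Lemma A.2 with $R=2$, the risk is at most
$$C\big\{1/k+k^3\beta\varepsilon^{1/2}\big\}\le C\big\{1/k+(256k)^k\varepsilon^{1/2}\big\}.$$
Take the largest $k\le(K+1)/2$ with $(256k)^k\le\varepsilon^{-1/4}$. This gives the stated bound. If no such $k$ exists, then $\varepsilon>256^{-4}$, and the bound follows from $W\le4$.

*Lower bound.* The Bernoulli priors in the proof of Theorem 2, with $h=1/(2K+2)$, satisfy Assumption 3 and have zero drift. They give the bound $c/K$.

For the other term, put $m=\lceil\log_2(40/\varepsilon^2)\rceil$ and $h=1/(2m)$. Generate units independently as follows. Let $\tau/h$ be Binomial$(m,1/2)$, conditioned to be even under the first prior and odd under the second. For each $j\le K+1$ with $t_j\le T$, let $U_j/h$ be an independent Binomial$(m,1/2)$ variable. The generating functions of $(U_j+\tau)/h$ under the two priors differ by
$$2\Big(\frac{1-z}2\Big)^m\Big(\frac{1+z}2\Big)^m=2\cdot4^{-m}(1-z^2)^m.$$
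So the two laws of $U_j+\tau$ are at total variation distance $2^{-m}$.

Under the first prior put $V_j=U_j+\tau$. Under the second, generate $V_j$ from $U_j+\tau$ and independent randomness by a maximal coupling, so that $V_j$ has the same law as under the first prior and $\Pr(V_j\ne U_j+\tau)=2^{-m}$. Set $Y_{t_j}(\infty)=U_j$, and $Y_t(\infty)=0$ in all other periods. Set $Y_{t_j}(a_j)=V_j$, and $Y_t(a)=Y_t(\infty)$ in all other cases. Assumptions 2 and 5 hold. Under both priors $V_j$ is independent of $(U_b)_{b\ne j}$, so the observed data have the same distribution.

Under the first prior Assumption 3 holds and the drift is zero. Under the second we consider two cases.

- If $\delta\ge1/N$, the expected drift is at most $2\cdot2^{-m}$. The drift therefore exceeds $\delta$ with probability at most $1/20$.
- If $\delta<1/N$, the probability that $V_j\ne U_j+\tau$ for some unit and some $j$ is at most $N^22^{-m}\le1/20$. Outside this event Assumption 3 holds and the drift is zero.

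In either case, on the exceptional event replace the population by one with all outcomes zero. Both priors are now supported on $\mathcal P_\delta$. With $\varphi(s)=\cos\pi s$, they have $\eta\le0.05$ and $\Delta\ge1.8$. Lemma A.3 gives $\mathcal R(\mathcal P_\delta)\ge h/4\ge c/\log(1/\varepsilon)$. The larger of the two lower bounds is at least half their sum. □

**Proof of Theorem 4.** For part (i), let $X_{ib}=\sum_l\lambda_lY_{i,a_b+l}(\infty)$. By (2.1) and Assumptions 2–4, $R_{ib}=X_{ib}+\theta_i$ in cohort $b$, and $R_{ib}=X_{ib}$ in later cohorts. Sample covariances are unbiased under simple random sampling. Hence
$$\mathbb E[\hat S^2]=S^2(X_1+\theta_\cdot)-S^2(X_1)-2S(X_1,X_2+\theta_\cdot)+2S(X_1,X_2)=S^2(\theta_\cdot).$$
Also $\mathbb E[s_j^2(q(j))]=S^2(q(j))$. The claim follows from Lemma A.1.

For part (ii), we use the theorem of Bolthausen (1984). If $\Pi$ is a uniform random permutation and $\sum_ic(i,\Pi(i))$ has variance $\mathbb V>0$, with all $|c(i,i')|\le b$, then its standardized distribution function is uniformly within $CNb^3\mathbb V^{-3/2}$ of the standard normal one. The estimator $\hat\theta$ has this form with $b=O(1/N)$, so $(\hat\theta-\theta)/\mathbb V^{1/2}$ is asymptotically standard normal. Each sample covariance in $\hat{\mathbb V}$ is a smooth function of cohort means of bounded variables, and so is within $O_p(N^{-1/2})$ of its population counterpart. Hence $N(\hat{\mathbb V}-\mathbb V)\to0$ and $\hat{\mathbb V}/\mathbb V\to1$ in probability.

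For part (iii), the first term of $\mathbb V$ has an unbiased estimator. An unbiased estimator of $\mathbb V$ would therefore give one of $S^2(\theta_\cdot)$. Use (A.1) with two Bernoulli variables, $u=0$ and $\varphi(s)=\cos\pi s$, so that $\theta_i=(\sum_l\lambda_l)\tau_i$. Under $P_+$, $\tau$ is uniform on $\{0,2h\}$. Under $P_-$, it equals $h$. The expectation of $S^2(\theta_\cdot)$ is $h^2(\sum_l\lambda_l)^2>0$ under the first prior and zero under the second. The data have the same distribution under both, which is a contradiction. □

## References

Arellano, M., and S. Bonhomme (2012). Identifying distributional characteristics in random coefficients panel data models. *Review of Economic Studies* 79.

Aronow, P., D. Green, and D. Lee (2014). Sharp bounds on the variance in randomized experiments. *Annals of Statistics* 42.

Athey, S., and G. Imbens (2018). Design-based analysis in difference-in-differences settings with staggered adoption. arXiv:1808.05293. Published in *Journal of Econometrics* 226 (2022). We use the numbering of the 2018 version.

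Beran, R., and P. Hall (1992). Estimating coefficient distributions in random coefficient regressions. *Annals of Statistics* 20.

Bolthausen, E. (1984). An estimate of the remainder in a combinatorial central limit theorem. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 66.

Botosaru, I., and L. Liu (2025). Time-varying heterogeneous treatment effects in event studies. arXiv:2509.13698.

Chen, X. (2026). Randomization inference on cell effects under absorbing treatment onset. arXiv:2610.02556.

DeVore, R., and G. Lorentz (1993). *Constructive Approximation*. Springer.

Dwork, C., M. Naor, T. Pitassi, and G. Rothblum (2010). Differential privacy under continual observation. *ACM Symposium on Theory of Computing*.

Fan, Y., and S. Park (2010). Sharp bounds on the distribution of treatment effects and their statistical inference. *Econometric Theory* 26.

Gao, Z., S. Ge, and J. Qian (2024). Bridging multiple worlds: multi-marginal optimal transport for causal partial-identification problem. arXiv:2406.07868.

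Harshaw, C., J. Middleton, and F. Sävje (2021). Optimized variance estimation under interference and complex experimental designs. arXiv:2112.01709.

Heckman, J., J. Smith, and N. Clements (1997). Making the most out of programme evaluations and social experiments: accounting for heterogeneity in programme impacts. *Review of Economic Studies* 64.

Heppes, A. (1956). On the determination of probability distributions of more dimensions by their projections. *Acta Mathematica Academiae Scientiarum Hungaricae* 7.

Hermann, P., and H. Holzmann (2021). Bounded support in linear random coefficient models: identification and variable selection. Preprint.

Kong, W., and G. Valiant (2017). Spectrum estimation from samples. *Annals of Statistics* 45.

Neyman, J. (1923). On the application of probability theory to agricultural experiments. Translated in *Statistical Science* 5 (1990).

Rényi, A. (1952). On projections of probability distributions. *Acta Mathematica Academiae Scientiarum Hungaricae* 3.

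Roth, J., and P. Sant'Anna (2023). Efficient estimation for staggered rollout designs. *Journal of Political Economy Microeconomics* 1.

Stefanski, L. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics: Theory and Methods* 18.
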